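# A short proof of the convergence theorem for distributed linear averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Xiao and Boyd characterizes the real weight matrices whose powers converge to the averaging matrix, and identifies their asymptotic and per-step convergence factors. We give a short, self-contained proof for any number $n\ge2$ of nodes, with no symmetry or sign assumption on the weights. It includes the existence of the limit that defines the asymptotic factor. The main step is to factor one polynomial and list its largest root last, which bounds a trajectory from above and below at the same exponential rate. The proof uses no canonical form, no spectral radius formula, and no Cayley–Hamilton theorem.

*Keywords:* Distributed consensus; Linear iteration; Spectral radius; Minimal polynomial

## 1. Introduction

Suppose that each of $n\ge 2$ nodes holds a real number, and repeatedly replaces it by a fixed linear combination of its own value and those of its neighbors. The vector of values then evolves as

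$$x(t+1)=Wx(t),\qquad t=0,1,2,\ldots,$$

with $W\in\mathbf R^{n\times n}$. The network only restricts which entries of $W$ may be nonzero. This restriction plays no role below, so $W$ is an arbitrary real matrix.

Let $\mathbf 1$ be the vector of ones and let $J=\mathbf 1\mathbf 1^{\mathrm T}/n$ be the orthogonal projection onto the constant vectors. The iteration is meant to drive $x(t)$ to $\bar x=Jx(0)$. It does so from every initial vector exactly when

$$\lim_{t\to\infty}W^t=J. \tag{1}$$

Xiao and Boyd [11, Theorem 1] determined when (1) holds and how fast the convergence is. Their theorem is the basis for the design of averaging weights by semidefinite programming; see [4] for a recent account. Our purpose is to simplify its proof.

### 1.1. Convergence factors and earlier proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\rho(\cdot)$ for the largest modulus of an eigenvalue. The *asymptotic* and *per-step convergence factors* of [11] are

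$$r_{\rm asym}(W)=\sup_{x(0)\ne\bar x}\ \lim_{t\to\infty}\left(\frac{\|x(t)-\bar x\|}{\|x(0)-\bar x\|}\right)^{1/t},\qquad
r_{\rm step}(W)=\sup_{x(t)\ne\bar x}\frac{\|x(t+1)-\bar x\|}{\|x(t)-\bar x\|}.$$

In the second supremum the current state is an arbitrary nonconstant vector. The first contains a limit, so a complete proof must show that this limit exists for each initial vector.

The proof in [11] derives necessity from the Jordan-form description of matrices with convergent powers, followed by a rank argument. It takes as known that $A^t\to0$ when $\rho(A)<1$, a fact going back at least to Oldenburger [8]. It reads the convergence factors off the error recursion, without discussing the existence of the limit.

The rank argument can be avoided by the standard device of passing to the limit in $W^{t+1}=WW^t=W^tW$, and we use this device too. The remaining difficulty is to relate matrix powers to eigenvalues. Elementary proofs of the spectral radius formula $\|A^t\|^{1/t}\to\rho(A)$ are given in [2,3,10]. The shortest we know is Bochi's [2], which combines the Cayley–Hamilton theorem, Fekete's subadditivity lemma, and an inequality applied to all powers of $A$. The limit for an individual trajectory then needs a further step, such as restricting $A$ to the span of that trajectory and comparing norms there. It can also be obtained from the Jordan decomposition; see, e.g., [7, Theorem 3.8(ii)]. We replace all of this by one eigenvector and one count of terms.

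The closest earlier argument is LaSalle's proof [6] that $\rho(A)<1$ implies $A^t\to0$. It uses the successive products of the factors $A-\lambda_kI$ introduced by Putzer [9], and our upper bound is a version of that argument. Kelley and Peterson [5] order these factors by the size of the eigenvalues to treat stable subspaces. Producing an eigenvector from a polynomial that annihilates a vector is a device popularized by Axler [1]. Neither these ingredients nor the statement of Lemma 1 below is new. Our contribution is their arrangement: if the polynomial is minimal for the given vector and its largest root comes last, the same products also give a matching lower bound. Stability, the existence of the limit, and its value then follow from a single estimate.

### 1.2. Outline

Section 2 states the theorem and contains the entire proof. Section 3 applies the same argument to distributed redistribution, where the formula for the per-step factor has to be modified.

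## 2. Convergence conditions

**Theorem 1** (Xiao and Boyd [11]). *Let $n\ge2$ and $W\in\mathbf R^{n\times n}$. Then (1) holds if and only if*

$$\mathbf 1^{\mathrm T}W=\mathbf 1^{\mathrm T},\qquad W\mathbf 1=\mathbf 1, \tag{2}$$

*and*

$$\rho(W-J)<1. \tag{3}$$

*Whenever (2) holds, the limit in the definition of $r_{\rm asym}$ exists for every $x(0)\neq\bar x$, and*

$$r_{\rm asym}(W)=\rho(W-J),\qquad r_{\rm step}(W)=\|W-J\|. \tag{4}$$

We make three comments before the proof.

- Condition (2) is the same as $JW=WJ=J$. It lets us separate the average from the error.
- The formulas (4) do not require (3), so they also describe iterations that fail to converge.
- The proof shows that the worst asymptotic rate is attained by starting with the value one at a suitable node and zero at all the others.

Apart from basic properties of norms and limits, we use three facts: any $n+1$ vectors in $\mathbf C^n$ are dependent, complex polynomials split into linear factors, and a matrix has the same eigenvalues as its transpose.

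**Lemma 1.** *For every $A\in\mathbf C^{n\times n}$ and nonzero $y\in\mathbf C^n$, the sequence $\|A^ty\|^{1/t}$ converges to the modulus of an eigenvalue of $A$.*

**Proof.** The vectors $y,Ay,\ldots,A^ny$ are dependent, so $p(A)y=0$ for some monic polynomial $p$. Choose $p$ of least degree $m\geq 1$, and write

$$p(z)=(z-\lambda_0)\cdots(z-\lambda_{m-1}),$$

listing last a root of largest modulus, $\mu=|\lambda_{m-1}|$. Set $y_0=y$ and $y_{k+1}=(A-\lambda_kI)y_k$, so that

$$Ay_k=\lambda_ky_k+y_{k+1}\quad(0\le k<m),\qquad y_m=0. \tag{5}$$

We claim that for $t\ge m$, with a constant $\gamma>0$,

$$\gamma\,\mu^t\ \le\ \|A^ty\|\ \le\ \sum_{k=0}^{m-1}\binom tk\mu^{t-k}\|y_k\|. \tag{6}$$

For the lower bound, $y_{m-1}\ne0$ because $m$ is least, so by (5) it is an eigenvector with eigenvalue $\lambda_{m-1}$. Also $y_{m-1}=By$, where $B$ is a polynomial in $A$. Hence

$$\mu^t\|y_{m-1}\|=\|A^tBy\|=\|BA^ty\|\le\|B\|\,\|A^ty\|.$$

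For the upper bound, expand $A^ty_0$ by applying (5) $t$ times, dropping any term that reaches $y_m=0$. At each step a term is either multiplied by a root or has its index raised by one. A term that ends at $y_k$ was raised at $k$ of the $t$ steps and multiplied by a root at the other $t-k$. There are $\binom tk$ such terms, each of norm at most $\mu^{t-k}\|y_k\|$. This proves (6).

The right side of (6) is zero if $\mu=0$, and is $\mu^t$ times a polynomial in $t$ otherwise. Taking $t$th roots gives $\|A^ty\|^{1/t}\to\mu$. □

**Proof of Theorem 1.** If $W^t\to J$, then letting $t\to\infty$ in $W^{t+1}=WW^t=W^tW$ gives $J=WJ=JW$, which is (2). We may therefore assume (2) from now on. Put $A=W-J$ and $\rho=\rho(A)$. Since $J^2=J$, we have $AJ=JA=0$, and so for $t\ge1$

$$W^t=(A+J)^t=A^t+J,\qquad x(t)-\bar x=A^tx(0). \tag{7}$$

Choose a unit vector $u\in\mathbf C^n$ with $u^{\mathrm T}A=\lambda u^{\mathrm T}$ and $|\lambda|=\rho$, and an index $i$ with $u_i\ne0$. The standard basis vector $e_i$ satisfies

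$$\|A^te_i\|\ge|u^{\mathrm T}A^te_i|=|u_i|\,\rho^t. \tag{8}$$

*Convergence.* By (7), condition (1) says that $A^t\to0$. This forces $\rho<1$, by (8). Conversely, if $\rho<1$, Lemma 1 gives $\lim_t\|A^ty\|^{1/t}<1$ for every $y\ne0$, so $A^t\to0$.

*Asymptotic factor.* For $x(0)\ne\bar x$ we have $\|x(0)-\bar x\|^{1/t}\to1$. By (7) and Lemma 1, the limit in the definition of $r_{\rm asym}$ therefore exists and is at most $\rho$. By (8) it equals $\rho$ for $x(0)=e_i$, which is nonconstant because $n\ge2$.

*Per-step factor.* Since $JW=J$, we have $\bar x=Jx(t)$. Thus the error $z=x(t)-\bar x$ ranges over the nonzero vectors orthogonal to $\mathbf 1$, and the next error is $Wx(t)-Jx(t)=Ax(t)=Az$. Hence $r_{\rm step}$ is the norm of $A$ restricted to $\mathbf 1^\perp$. This equals $\|A\|$, because $Ax=A(I-J)x$ and $\|(I-J)x\|\le\|x\|$ for all $x$. □

## 3. Extension to distributed redistribution

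In [11, Section 7.3] the matrix $J$ is replaced by the projection $P=dc^{\mathrm T}/(c^{\mathrm T}d)$, where $c,d\in\mathbf R^n$ and $c^{\mathrm T}d\ne0$. We define the two convergence factors as before, now with $\bar x=Px(0)$.

**Theorem 2.** *Let $n\ge2$ and $W\in\mathbf R^{n\times n}$, and let $c,d,P$ be as above. Then $W^t\to P$ if and only if*

$$c^{\mathrm T}W=c^{\mathrm T},\qquad Wd=d,\qquad\rho(W-P)<1.$$

*Whenever the two equalities hold,*

$$r_{\rm asym}(W)=\rho(W-P),\qquad r_{\rm step}(W)=\max\{\|(W-P)z\| : c^{\mathrm T}z=0,\ \|z\|=1\}.$$

**Proof.** The two equalities say that $PW=WP=P$, and $P^2=P$. The proof of Theorem 1 thus applies with $P$ in place of $J$, with two changes.

First, we need an initial vector with $x(0)\ne Px(0)$ that attains the rate $\rho$. If $\rho>0$, then $Ae_i\ne0$ by (8), whereas $APe_i=0$, so $e_i$ serves. If $\rho=0$, any vector outside the line spanned by $d$ serves.

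Second, the errors now range over the nonzero vectors orthogonal to $c$. So $r_{\rm step}$ is the norm of $A$ restricted to $c^\perp$, and we omit the final comparison with $\|A\|$. □

The convergence conditions and the asymptotic factor agree with [11, Theorem 2]. The per-step factor is stated there as $\|W-P\|$. With the definition above, this is an upper bound, but it need not be attained when $P$ is not orthogonal. For example, take $d=(1,1)^{\mathrm T}$, $c=(1,0)^{\mathrm T}$ and $W=(I+P)/2$. Every error is halved at each step, so $r_{\rm step}(W)=1/2$, while $\|W-P\|=1/\sqrt2$. This does not affect Theorem 1.

## References

[1] S. Axler, Down with determinants!, Amer. Math. Monthly 102 (1995) 139–154.

[2] J. Bochi, Inequalities for numerical invariants of sets of matrices, Linear Algebra Appl. 368 (2003) 71–81; arXiv:math/0206128.

[3] J. Bochi, Another proof of the spectral radius formula, note, available at https://personal.science.psu.edu/jzd5895/docs/SRF.pdf.

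[4] Z. Chen, N. Michelusi, T. Charalambous, K. Huang, Distributed consensus, optimization, and learning under communication constraints, arXiv:2611.06524, 2026.

[5] W.G. Kelley, A.C. Peterson, Difference Equations: An Introduction with Applications, 2nd Edition, Academic Press, San Diego, 2001.

[6] J.P. LaSalle, The Stability and Control of Discrete Processes, Springer, New York, 1986, chapter "A characterization of stable matrices. Computational criteria".

[7] S. Nayak, A stronger form of Yamamoto's theorem on singular values, arXiv:2303.01252, 2023.

[8] R. Oldenburger, Infinite powers of matrices and characteristic roots, Duke Math. J. 6 (1940) 357–361.

[9] E.J. Putzer, Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients, Amer. Math. Monthly 73 (1966) 2–7.

[10] J.A. Tropp, An elementary proof of the spectral radius formula for matrices, unpublished note.

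[11] L. Xiao, S. Boyd, Fast linear iterations for distributed averaging, Systems Control Lett. 53 (2004) 65–78.
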